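# Stable fixed points at every gain in random neural networks where half the units are strongly bistable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random rate networks with heterogeneous self-couplings have been proposed as a source of the many timescales seen in cortex. Mean-field theory places this regime in a phase that has no stable fixed points. Here we show that such fixed points often do exist. We consider large networks of tanh units with independent Gaussian couplings and nonnegative self-couplings. At every gain $g$, there are exponentially many linearly stable fixed points if at least half of the self-couplings are at least $2+0.6g$, whatever the others are. If any positive fraction of the units is bistable, the mean-field transition line lies strictly inside the region with stable fixed points. At high gain, for bounded distributions of self-couplings, we determine the least amount of bistability that is needed. The results concern existence. We do not show that typical trajectories reach these fixed points.

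## I. Introduction

Neurons in one cortical circuit can differ in their intrinsic timescales by orders of magnitude. Stern, Istrate and Mazzucato [1] proposed a network mechanism for this. They took the random rate network of Ref. [2] and gave each unit its own self-coupling, which stands for the recurrent strength of a neural cluster. A unit with a large self-coupling is bistable, and the chaotic input from the other units switches it only rarely.

Whether such activity can end depends on whether the network has a stable state to settle into. Stern, Sompolinsky and Abbott [3] placed the transition to persistent chaos where the last stable fixed point disappears, and Ref. [1] extended their criterion to a distribution of self-couplings. Both derivations assume that the recurrent inputs at a fixed point have a Gaussian histogram.

Here we show that this assumption misses exponentially many stable fixed points. Bistable units offer exponentially many choices of sign. Rare choices steer the inputs of the *other* units away from the steep part of the transfer function, and this stabilizes the whole network. For nonnegative self-couplings we prove three results.

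1. At every gain, a strongly bistable half of the network is enough, even when the mean-field stability parameter is infinite (Section IV).
2. If a positive fraction of the units is bistable, stable fixed points survive past the mean-field line (Section V).
3. At high gain, for bounded distributions, there is a sharp threshold in a saturating mean of the self-couplings. A fraction of order $(\log g)/g$ of very strongly bistable units is necessary and sufficient (Section VI).

All three are statements about the finite network that hold with probability tending to one.

## II. Random networks with heterogeneous self-couplings

The network obeys
$$\dot x_i=F_i(x)=-x_i+s_i\tanh x_i+g\sum_{j=1}^N J_{ij}\tanh x_j. \tag{1}$$
The $J_{ij}$ are independent Gaussians of mean $0$ and variance $1/N$. The $s_i$ are drawn independently from a distribution $P$ on $[0,\infty)$. The Jacobian is $M=-I+(S+gJ)\Gamma$, where $S=\operatorname{diag}(s_i)$ and $\Gamma=\operatorname{diag}(\operatorname{sech}^2x_i)$.

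A fixed point is *stable* if every eigenvalue of $M$ has negative real part, and $\mathcal N$ denotes the number of stable fixed points. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $g$ and $P$.

For a unit with self-coupling $s$ and state $x$, set
$$m=\tanh x,\qquad \eta=x-sm,\qquad d=1-s\operatorname{sech}^2x,\qquad \chi=\frac{\operatorname{sech}^2x}{d}.$$
Thus $\eta$ is the input that holds the unit at $x$, $d$ is the slope of $\eta(x)$, and $\chi$ is the derivative of $m$ with respect to $\eta$. A *branch* is a maximal interval of $x$ on which $d>0$. There is one branch for $s<1$, and there are two, of opposite signs, for $s\ge1$.

For each $\eta\ne0$, exactly one solution $x$ has the sign of $\eta$. We call it the *outer* solution. Since $x\operatorname{sech}^2x<\tanh x$ for $x>0$, it satisfies
$$|x|\ge|\eta|,\qquad d\ge1-\frac{2x}{\sinh 2x},\qquad |\eta|\chi<|m|. \tag{2}$$

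In Refs. [1,3] the most stable fixed point has Gaussian $\eta$ of variance $\sigma^2$, with every unit at its outer solution. Self-consistency requires $g=\sigma/\sqrt{q_0(\sigma)}$, where $q_0=\langle m^2\rangle$. Stable fixed points are predicted only when
$$R_{\rm mf}(g)=g^2\langle\chi^2\rangle\le1, \tag{3}$$
which is Eq. (7) of Ref. [1]. By (2), $\sigma q_0'/2=\langle m\eta\chi\rangle<q_0$, so $g$ has a positive derivative in $\sigma$. If $P(s>1)>0$, each $g>0$ therefore corresponds to exactly one $\sigma$.

## III. Fixed points with non-Gaussian inputs

A *profile* consists of a number $q\in(0,1)$ and, for each $s$, an even probability measure $\mu_s$ on the branches. On each branch we write
$$\mu_s(dx)=w_s(x)\,\varphi(u)\,du,\qquad u=\eta/\sigma,\qquad \sigma=g\sqrt q,$$
where $\varphi$ is the standard normal density. Brackets now denote averages over $P(ds)\mu_s(dx)$. We require that:

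- $\langle m^2\rangle=q$ and $w$ is bounded;
- almost surely, $|\eta|\chi<|m|$ and $d\ge d_0$ for some constant $d_0>0$.

The stability parameter and the entropy of the profile are
$$R=g^2\langle\chi^2\rangle,\qquad \Sigma=-\langle\log w\rangle .$$
Sharing weight between two branches raises $\Sigma$. Distorting the Gaussian histogram lowers it.

To control pairs of fixed points, let $W_k(s,u)$ be the sum of $w\,m^k$ over the branches at input $u$. Write $(f,f')_\rho=\mathbb E\,f(s,u)f'(s,u')$, where $s\sim P$ and $u,u'$ are standard normal with correlation $\rho\in[0,1]$. Let $\|f\|^2=(f,f)_1$. Define
$$V(\rho)=(W_0,W_0)_\rho-1,\qquad B(\rho)=(W_2,W_0)_\rho-(W_1,W_1)_\rho,$$
$$\Psi(\rho,t)=V(\rho)+tq(1-\rho)-\tfrac12(1-e^{-2t})B(\rho).$$
The quantity $B$ is a weighted integral of $(m-m')^2/2$, so each $s$ contributes a nonnegative amount to it. Let $h$ be the binary entropy function, with natural logarithms.

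**Proposition 1.** *Let a profile have $R<1$. Suppose that for some $c>0$ and $\rho_0\in(1-d_0,1]$,*

*(i) $\min_{0\le t\le2\rho}\Psi(\rho,t)\le-c\rho^2$ for all $0\le\rho<\rho_0$;*

*(ii) $h\big((1-\rho_0)/(2d_0)\big)<\Sigma$.*

*Then for every $\varepsilon>0$, $\mathcal N\ge e^{N(\Sigma-\varepsilon)}$ w.h.p.*

The proof is in Appendices A and B. Two elementary tools will verify condition (i). First, $W_0$ is even in $u$ with mean one for each $s$, and $W_1$ is odd. Expanding in Hermite polynomials gives
$$V\le\rho^2\|W_0-1\|^2,\quad (W_1,W_1)_\rho\le\rho\|W_1\|^2,\quad |(f,f')_\rho-(f,f')_0|\le\rho\|f\|\|f'\|. \tag{4}$$
Second, suppose $B\ge q(1-\rho)+E$ with $0\le E\le\rho$. Use $(1-e^{-2t})/2\ge t-t^2$ and take $t=E/[2(1-\rho+E)]\le\rho$. Then
$$\Psi(\rho,t)\le V(\rho)-\frac{E^2}{4(1-\rho+E)}. \tag{5}$$

## IV. Stable fixed points at every gain

**Theorem 1.** *Let $g>0$, and let $P$ be any distribution on $[0,\infty)$ with $P(s\ge2+0.6g)\ge1/2$. Then $\mathcal N\ge e^{0.07N}$ w.h.p.*

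If the other half of the units has $s=1$, then $\chi\sim|3\eta|^{-2/3}$ near $\eta=0$, and $R_{\rm mf}=\infty$ at every gain. The theorem still applies. It also covers two parameter sets that Ref. [1] uses to illustrate the chaotic phase: $(g,s_1,s_2)=(2,0.8,3.2)$ in its Fig. 2a-iv, and the network $(3,1,4)$ of its Fig. 6 with the input turned off.

*Proof.* Call a unit *strong* if $s\ge s_*=2+0.6g$ and *weak* otherwise. Let $n\le1/2$ be the weak fraction. For $q\in[0.457,1]$, set
$$\omega=0.055/q\le0.1204,\qquad a=\sqrt{\pi/2}\;\omega/(1+\omega).$$
We use the following profile.

- A weak unit takes its outer solution, with $u$ Gaussian conditioned on $|u|\ge a$. The excluded probability $p$ obeys $p/(1-p)\le\omega$.
- A strong unit has Gaussian $u$. It picks its branch by a fair coin if $|u|\le1/2$, and takes its outer solution otherwise.

*Strong units.* Let $x_1=1.9+0.1g$. Then $s_*e^{-2x_1}\le3e^{-3.8-1/3}<0.05$, so $s_*(1-\tanh x_1)<0.1$. For $\eta\ge-g/2$ this gives
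$$\eta+s\tanh x_1\ge x_1+0.95(s-s_*).$$
The largest solution $x$ is therefore at least $x_1+0.95(s-s_*)$. Using $\operatorname{sech}^2x\le4e^{-2x}$ and symmetry, every strong unit has
$$d\ge0.8,\qquad m^2\ge0.9143,\qquad g\chi\le5ge^{-2x_1}\le0.21.$$
Together with (2), this gives the pointwise requirements on a profile. It also shows that $q\mapsto\langle m^2\rangle$ maps $[0.457,1]$ continuously into itself. We take $q$ to be a fixed point of this map.

*Stability.* For a weak unit, let $x_0,m_0$ correspond to the input $\eta_0=\sigma a$. For $m\ge m_0$ we have $m_0\ge x_0(1-m^2)$, and hence $\eta_0\chi\le x_0(1-m^2)$. Since $x_0\le m_0/\sqrt{1-m_0^2}$,
$$\eta_0\int_{\eta_0}^\infty\chi^2d\eta=\eta_0\int_{m_0}^1\chi\,dm\le\frac{x_0(1-m_0)^2(2+m_0)}3\le\frac{m_0(1-m_0)^{3/2}}{\sqrt2}<0.132.$$
This bound depends on neither $s$ nor $g$. It gives
$$g^2\int\chi^2d\mu_s\le\frac2\pi\,\frac{0.132\,(1+\omega)^2}{q\omega}<1.92.$$
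Hence $R\le1.92n+0.21^2(1-n)<1$.

*Entropy.* A strong unit tosses its coin with probability at least $0.3829$. Therefore
$$\Sigma\ge\tfrac12\,(0.3829\log2-\log1.1204)>0.075.$$

*Pairs.* Let $v=\langle\operatorname{Var}(m\mid s,u)\rangle$. The coins give $v\ge\frac12(0.3829)(0.9143)>0.175$. Let $q_w\le1/2$ be the contribution of the weak units to $q$. Since $q\ge q_w+0.457$, we have $\omega q_w<0.029$, and so
$$\|W_1\|^2\le q-v+\omega q_w\le q-0.146 .$$

For strong units $W_0=1$. For weak units, $W_0$ and $W_2$ are nondecreasing functions of $|u|$, and such functions of a centered Gaussian pair are positively correlated [4]. Thus $(W_2,W_0)_\rho\ge q$, and (4) allows $E=0.146\rho$. Keeping only the strong units also gives $B\ge v$.

Put $\theta=\sqrt{1-\rho^2}$. Given $u$, the event $|u'|<a$ has probability at most $\min(1,p/\theta)$. Therefore
$$V\le\tfrac12\min\Big\{\omega,\ \frac{\omega^2\rho^2}{\theta+\theta^2}\Big\}.$$

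For $\rho\le0.98$, Eq. (5) proves (i) provided $1.37(1-0.854\rho)<\theta+\theta^2$. This inequality holds at both endpoints, and its right side is concave in $\rho$, so it holds throughout.

For $\rho\ge0.98$ we take $t=1$ and obtain
$$\Psi\le0.0275/q+0.02q-0.432(0.175)<-0.006 .$$
Proposition 1 now applies with $\rho_0=1$. ∎

## V. Beyond the mean-field transition line

Even a small population of barely bistable units carries stable fixed points past the line (3).

**Theorem 2.** *Let $P$ be a distribution on $[0,\infty)$ with $P(s>1)>0$. If $R_{\rm mf}(g_0)\le1$, then for every $g$ in an open interval around $g_0$ there is $c>0$ such that $\mathcal N\ge e^{cN}$ w.h.p.*

For such $P$, this confirms the stable phase predicted in Refs. [1,3]. It also shows that equality in (3) never marks the end of that phase.

*Proof.* Choose a compact set $\mathcal K\subset(1,\infty)$ with $P(\mathcal K)>0$, and let $\sigma_0$ correspond to $g_0$. Evaluate $m^2$ and $\chi^2$ at the outer solution for $\eta=\sigma_0u$, and integrate them over $s\in\mathcal K$.

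The two resulting functions of $u$ and the constant function are linearly independent, because $1-m^2\asymp e^{-2|\eta|}$ and $\chi^2\asymp e^{-4|\eta|}$ at large $|\eta|$. So there is a bounded even function $\zeta(u)$ whose Gaussian inner products with the constant, the $m^2$ function and the $\chi^2$ function are $0$, $0$ and $-1$.

Take $\tau$ small and $|\sigma-\sigma_0|\le L\tau^2$. For $s\in\mathcal K$, modify the mean-field measure in two ways. Multiply the density of $u$ by $1+H\tau^2\zeta(u)$, and pick the branch by a fair coin when $|u|\le\tau$.

The two branches have equal $m^2$ and equal $\chi$ at $u=0$, so the coins change both averages by $O(\tau^2)$. The unperturbed averages are smooth in $\sigma$, which enters only through the Gaussian density of $\eta$. Hence, as $\tau\to0$,
$$q=q_0(\sigma)+O(\tau^2),\qquad \langle\chi^2\rangle=R_{\rm mf}(g_0)/g_0^2-H\tau^2+O\big((1+L)\tau^2\big),$$
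with constants independent of $H$ and $L$.

Choose $L$ so that $g=\sigma/\sqrt q$ covers an interval around $g_0$. Then choose $H$ so that $R<1$ throughout. Finally, for $s\notin\mathcal K$, condition on $|u|\ge a$. This gives $d\ge d_0>0$ by (2), and it preserves the preceding properties if $a>0$ is small enough, depending on $\tau$.

The resulting profile has $\|W_0-1\|=O(\tau^2)$ and $\sup W_0\le1+O(\tau^2)$. The coins make both $\Sigma$ and $v=\langle\operatorname{Var}(m\mid s,u)\rangle$ at least $c\tau$ for a small $c>0$. Since $\|W_1\|^2\le(q-v)\sup W_0$, Eq. (4) gives
$$B\ge q(1-\rho)+c\tau\rho/2,\qquad V\le O(\tau^4)\rho^2 .$$
For small $\tau$, Eq. (5) proves (i) with $\rho_0=1$. ∎

## VI. The least bistability needed at high gain

Let $\Phi$ be the standard normal distribution function and $\gamma$ be Euler's constant. Define
$$\Lambda(z)=\sqrt{\pi/2}\,\log[2\Phi(z)],\qquad \bar s_g=g\int\Lambda(s/g)\,P(ds),$$
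$$\ell(g)=\tfrac14\big[\log(16\beta_0g)+\gamma-1\big],\qquad \beta_0=1/\sqrt{8\pi}.$$
The function $\Lambda$ is increasing, concave and bounded on $[0,\infty)$, with $\Lambda(0)=0$ and $\Lambda'(0)=1$. Thus $\bar s_g$ is a mean self-coupling that saturates for $s\gtrsim g$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $g_\varepsilon$ such that the following holds for all $g\ge g_\varepsilon$ and all $P$ with bounded support in $[0,\infty)$.*

*(a) If $\bar s_g\le\ell(g)-\varepsilon$, then $\mathcal N=0$ w.h.p.*

*(b) If $\bar s_g\ge\ell(g)+\varepsilon$, then $\mathcal N\ge e^{cN}$ w.h.p. for some $c>0$.*

Consider two populations, with $s_1$ fixed and $s_2/g\to\infty$. The critical fraction of the second population is
$$n_2=(1+o(1))\,\frac{\log g}{\sqrt{8\pi}\,g\log2}.$$
Criterion (3) would instead require $n_2=1-O(1/g)$.

Part (a) rests on the following bound, proved in Appendix C.

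**Proposition 2.** *Let $P$ have bounded support, $g\ge3$ and $\beta>0$. Let $Z_s^*(q)$ be the sum over branches of $\int e^{-\beta g\operatorname{sech}^4x}\varphi(u)\,du$. Then $\mathcal N=0$ w.h.p. if*
$$\frac\beta g+\sup_{1-2/g\le q\le1}\int\log Z_s^*(q)\,P(ds)<0 .$$

*Proof of Theorem 3.* Here asymptotic notation refers to $g\to\infty$, uniformly in $P$. Let
$$G(y)=e^{-\beta g\operatorname{sech}^4y}\,\mathbf 1\{y\ge y_0\},$$
where $y_0$ is $0$ or $\frac18\log g$. A variable $Y$ with distribution function $G$ is asymptotically Gumbel, with
$$\mathbb EY=\tfrac14[\log(16\beta g)+\gamma]+o(1),\qquad \mathbb EY^2=O(\log^2g).$$
Set $Z_s=2\int G(\sigma u+s)\varphi(u)du=2\,\mathbb E\,\Phi((s-Y)/\sigma)$. Taylor expansion gives
$$\sqrt{\pi/2}\,\log Z_s=\Lambda(s/\sigma)-\Lambda'(s/\sigma)\,\mathbb EY/\sigma+O(g^{-2}\log^2g).$$
Also $0\le1-\Lambda'\le C\Lambda$ on $[0,\infty)$. Hence, if $q=1-O(1/g)$ and $\bar s_g\le\log g$,
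$$\frac{\beta_0}g+\int\log Z_s\,P(ds)=\frac{4\beta_0}g\Big[\bar s_g-\ell(g)-\frac14\log\frac\beta{\beta_0}+o(1)\Big]. \tag{6}$$

*(a)* Take $y_0=0$ and $\beta=\beta_0$. For $x\ge0$ we have $x\le\eta+s$, so $Z_s^*\le Z_s$. The claim follows from (6) and Proposition 2.

*(b)* Take $y_0=\frac18\log g$ and $\beta=\beta_0e^\varepsilon$. By concavity of $\Lambda$ and continuity, there is $\kappa\le1-g^{-1/8}$ with
$$g\int\Lambda(\kappa s/g)\,P(ds)=\ell(g)+\varepsilon/2 .$$
For $y=\eta+\kappa s\ge y_0$, give the largest solution $x$ the weight $w=G(y)/Z_{\kappa s}$. Extend this evenly in $x$.

On the support, $\tanh y-\kappa\ge g^{-1/8}/2$, so $x\ge y+sg^{-1/8}/2$. It follows that, uniformly,
$$d=1-o(1),\qquad |\eta|\chi=o(1),\qquad \chi\le(1+o(1))\operatorname{sech}^2y .$$
For $q\in[1/2,1]$ we have $\langle m^2\rangle=1-O(1/g)$. By continuity there is a self-consistent $q=1-O(1/g)$.

Since $G'=4\beta g\operatorname{sech}^4y\,\tanh y\;G$ for $y>y_0$, and $\kappa s/g\to0$ in probability,
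$$\langle-\log G\rangle=\beta g\langle\operatorname{sech}^4y\rangle=(1+o(1))\beta_0/g .$$
Thus $R\le e^{-\varepsilon}+o(1)<1$. Applying (6) to the law of $\kappa s$ gives $\Sigma=(\beta_0\varepsilon+o(1))/g$.

It remains to check (i) and (ii). Let $\delta=(\log g)/g$. For $k=0,1,2$, the function $W_k$ is bounded and lies within $O(\delta)$ of $(\operatorname{sgn}u)^k$ in $L^1$. Indeed, the error at a given $s$ is $O(\delta+\min\{1,\kappa s/g\})$. Using (4) and $B(0)=q$, we get $V\le C\delta\rho^2$ and
$$\Big|B-q(1-\rho)-\Big(\rho-\frac2\pi\arcsin\rho\Big)\Big|\le C\min\{\delta,\rho\sqrt\delta\}.$$
Now $\rho-\frac2\pi\arcsin\rho\ge2c\rho\sqrt{1-\rho}$ for an absolute $c>0$. So when $\sqrt{1-\rho}\ge C'\delta$ with $C'$ large, Eq. (5) applies with $E=c\rho\sqrt{1-\rho}$ and proves (i). With $1-\rho_0=(C'\delta)^2$, the left side of (ii) is $O(\delta^2\log(1/\delta))=o(1/g)$. ∎

## VII. Discussion

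Criterion (3) lets each population respond to a Gaussian input, so the least bistable population dominates it. In the finite network, entropy supplied by one population can be spent on the inputs of another. This is why Theorem 1 needs no further assumption on the weak half, and why Theorem 3 involves a mean.

The closest earlier count is that of Ref. [3], which includes the entropy of branch choices but keeps the input Gaussian. The stability parameter $R$ comes from Refs. [3,5]. Kac–Rice counts for networks without self-coupling go back to Wainrib and Touboul [6], with later developments in Refs. [7,8]. Mean numbers of stable equilibria are known for random vector fields with heterogeneous relaxation rates [9]. Fixed points of self-coupled binary units have also been studied [10], but linear stability does not arise there.

Our construction resembles the $u$-function binary perceptron, which Aubin, Perkins and Zdeborová treated by the second moment method [11]. Combining a second moment bound with concentration is an idea of Frieze [12]. Here concentration alone would give only approximate fixed points. Appendix A makes them exact by using the fact that they are nearly orthogonal to one another.

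The simulations of Ref. [1] are not contradicted. Transients in this model can be exponentially long in $N$, according to the numerics of Ref. [3]. Our results show that irregular activity at such parameters coexists with states that would end it. We have not estimated their basins of attraction, optimized the constants in Theorem 1, or located the exact boundary at finite gain.

## Appendix A: Proof of Proposition 1

Let $\mu=\bigotimes_i\mu_{s_i}$, $\hat m=m/\|m\|$ and $\rho(x,x')=\hat m\cdot\hat m'$. Let $\mathcal T$ be the set of $x$ such that:

- $d_i\ge d_0$ for all $i$, and $|\|m\|^2-Nq|\le N^{1/3}$;
- the empirical averages of $u^2$, $\log w$, $\chi^2$ and $|m\eta|\chi$ are within $N^{-1/4}$ of their profile averages.

Given the $s_i$, the sum $\|m\|^2$ has variance of order $N$, and its mean is $Nq+O(\sqrt N)$ in probability. The Berry–Esseen theorem then gives the first condition $\mu$-probability of order $N^{-1/6}$. By Chebyshev's inequality, the second fails with average probability $O(N^{-1/2})$. Hence $\mu(\mathcal T)\ge N^{-1/4}$ w.h.p.

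**A weighted count.** Let $K_\rho$ be the density of a standard normal pair of correlation $\rho$, relative to an independent pair. Put $r^2=1-N^{-2}$ and $y=\sqrt NJ\hat m$, and define
$$\mathcal L(x,J)=\prod_iK_r(u_i,y_i).$$
Then $\mathbb E_J\mathcal L=1$. Under the law of $J$ tilted by $\mathcal L$,
$$J=\tilde J(I-\hat m\hat m^T)+y\hat m^T/\sqrt N,\qquad y=ru+\xi/N, \tag{A1}$$
where $\tilde J$ has the original law and $\xi$ is an independent standard Gaussian vector.

Call $(x,J)$ *good* if
$$\|F(x)\|\le N^{-1/7},\qquad \|J\|\le C,\qquad \sup_{\operatorname{Re}z\ge0}\|(z-M)^{-1}\|\le C .$$
Appendix B shows that, for a suitable $C$, this has tilted probability $1-o(1)$ uniformly on $\mathcal T$. The random measure $\nu=\mathcal L\,\mathbf 1_{\mathcal T}\mathbf 1_{\rm good}\,\mu$ therefore has total mass $|\nu|$ with $\mathbb E_J|\nu|\ge N^{-1/4}/2$.

**The second moment.** Mehler's formula gives
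$$\mathbb E_J\,\mathcal L(x,J)\mathcal L(x',J)=\prod_iK_{r^2\rho}(u_i,u_i').$$
We drop the indicator of goodness, and by symmetry consider only $\rho\ge0$. Round $r^2\rho$ down to a multiple $\varrho$ of $N^{-5}$. On $\mathcal T^2$ this changes the product by a bounded factor, since its logarithmic derivative is $O(N^5)$. The variables $X_i=(m_i-m_i')^2/2\in[0,2]$ satisfy
$$\sum_iX_i=Nq(1-\varrho)+O(N^{1/3}).$$
We bound the contribution of each $\varrho$ in two ways.

First, insert the factor $\exp[t(Nq(1-\varrho)+CN^{1/3}-\sum_iX_i)]\ge1$ and drop all constraints. Average over the $s_i$ as well, and use $e^{-tX}\le1-\frac12(1-e^{-2t})X$. The integral factorizes and is at most $C\exp[N\Psi(\varrho,t)+CtN^{1/3}]$. By (i), for $\varrho<\rho_0$ this is at most $C'e^{-cN\varrho^2/2}$.

Second, suppose $\varrho\ge\rho_1>1-d_0$. A unit on different branches in $x$ and $x'$ has $s_i\ge1$. Its two outputs have opposite signs and satisfy $m^2\ge d\ge d_0$, so $X_i\ge2d_0$. Given $x$, this leaves at most $\exp[Nh((1-\rho_1)/(2d_0))+o(N)]$ branch patterns for $x'$. On $\mathcal T$ we have $\prod_iw(x_i')=e^{-N\Sigma+o(N)}$. For each pattern, $\prod_iK_\varrho(u_i,u_i')\varphi(u_i')$ integrates to at most one. The contribution is thus at most
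$$\exp\big[-N\Sigma+Nh\big((1-\rho_1)/(2d_0)\big)+o(N)\big].$$

Sum over $\varrho$ and use (ii). For $\rho_1$ close enough to one,
$$\mathbb E|\nu|^2\le N^6,\qquad \mathbb E\,\nu^{\otimes2}(|\rho|\ge N^{-1/4})\le e^{-c'\sqrt N},\qquad \mathbb E\,\nu^{\otimes2}(\rho\ge\rho_1)\le e^{-N(\Sigma-\varepsilon/3)} .$$
By Markov's inequality, w.h.p. the same bounds hold given the $s_i$, with an extra factor $N$. Fix such $s_i$.

The Paley–Zygmund inequality gives $|\nu|\ge N^{-1/4}/4$ with probability at least $N^{-8}$. Markov's inequality then gives a set $\mathcal A$ of matrices, of probability at least $N^{-9}$, on which $\bar\nu=\nu/|\nu|$ satisfies
$$\iint\rho^2\,d\bar\nu\,d\bar\nu\le2N^{-1/2},\qquad \bar\nu^{\otimes2}(\rho\ge\rho_1)\le e^{-N(\Sigma-\varepsilon/2)}. \tag{A2}$$

**Passing to a typical matrix.** By Gaussian concentration, w.h.p. there is $J'\in\mathcal A$ such that $D=J-J'$ has Frobenius norm $\|D\|_F\le C\sqrt{(\log N)/N}$. Let $\bar\nu$ be the measure belonging to $J'$. Then
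$$\int\|D\hat m\|^2d\bar\nu\le\|D\|_F^2\,\Big\|\int\hat m\hat m^Td\bar\nu\Big\|_F=\|D\|_F^2\Big(\iint\rho^2\,d\bar\nu\,d\bar\nu\Big)^{1/2}\le CN^{-5/4}\log N .$$
Since $\|m\|^2\le N$, we have $\|Dm\|=o(1)$ on a set of $\bar\nu$-measure at least $1/2$. At each point $x$ of this set, the true network has $\|F(x)\|=o(1)$ in the unnormalized Euclidean norm. Its resolvent is still bounded on $\operatorname{Re}z\ge0$, because $\|D\|=o(1)$.

**Exact fixed points.** On the unit ball around such an $x$, the Jacobian is Lipschitz with a constant independent of $N$, since $\|J\|$ is bounded and $s_i\operatorname{sech}^2x_i\le1$. The map $x'\mapsto x'-M(x)^{-1}F(x')$ is therefore a contraction of a ball of radius $o(1)$ around $x$. Its fixed point is a zero of $F$. The Jacobian there differs from $M(x)$ by $o(1)$, so this zero is stable.

Half the mass of $\bar\nu$ thus lies in $\mathcal N$ balls of radius $o(1)$. Two points in the same ball have $\rho\ge\rho_1$, so by Cauchy–Schwarz $\bar\nu^{\otimes2}(\rho\ge\rho_1)\ge1/(4\mathcal N)$. The claim follows from (A2). ∎

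## Appendix B: Stability under the tilted law

For $x\in\mathcal T$, Eq. (A1) gives $\|J\|\le C$ and $\|F(x)\|=O(N^{-1/6})$ w.h.p. For the resolvent, write
$$z-M=(I-JA)\operatorname{diag}(z+d_i),\qquad A=g\operatorname{diag}\big(\Gamma_{ii}/(z+d_i)\big).$$
For $\operatorname{Re}z\ge0$ we have $|A_{ii}|\le g\chi_i$. So $\|A\|$ is bounded and $\operatorname{tr}A^*A\le R+o(1)$, where $\operatorname{tr}$ is the normalized trace.

**The bulk.** We use Theorem 2.1 of Ref. [13]. Let $X=A_0+\sum_k\xi_kA_k$ be a self-adjoint Gaussian matrix of size $n$, and let $X_{\rm free}$ be obtained by replacing the $\xi_k$ with free semicircular variables. Put $\varsigma^2=\|\sum_kA_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within $C[(v\varsigma)^{1/2}(\log n)^{3/4}+vt]$ of that of $X_{\rm free}$.

Apply this to the Hermitian dilation of $I-\tilde JA$, for which $\varsigma=O(1)$ and $v=O(N^{-1/2})$. The free version of $\tilde J$ is $C_++C_-$, whose entries are $l_{ij}/\sqrt N$ and $l_{ij}^*/\sqrt N$ for free creation operators $l_{ij}$. The relations $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}$ give, for diagonal $H$,
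$$C_+^*HC_+=C_-HC_-^*=(\operatorname{tr}H)I,\qquad C_-HC_+=H/N .$$
Hence $\|(C_\pm A)^k\|\le\|A\|(\operatorname{tr}A^*A)^{(k-1)/2}$, and
$$I-(C_++C_-)A=(I-C_-A)(I-C_+A)-A^2/N$$
has a bounded inverse. So $\|(I-\tilde JA)^{-1}\|\le C$ w.h.p.

The same argument applies to $\zeta A$ with $|\zeta|\le1+\varepsilon$, for small $\varepsilon$. A net of size independent of $N$ makes the bound uniform in $z$ and $\zeta$. Cauchy's estimate in $\zeta$ then gives $\|(\tilde JA)^k\|\le C(1+\varepsilon)^{-k}$.

**The rank-one term.** Let $b=y/\sqrt N$. By the Sherman–Morrison formula, it remains to bound away from zero the number
$$1-\hat m^TAb-\sum_{k\ge0}\hat m^TA(\tilde JA)^k\tilde J(Ab-\hat m).$$
Computing the $k$th term reveals $\tilde J$ on at most $2k+2$ adaptively chosen orthonormal real vectors. Their images are independent $N(0,I/N)$ vectors, each nearly orthogonal to the fixed vector $A\hat m$. So each term tends to zero in probability. The geometric bound controls the sum, and a net gives uniformity in $z$. Finally,
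$$|\hat m^TAb|\le\langle|m\eta|\chi\rangle/q+o(1),$$
and $\langle|m\eta|\chi\rangle<q$ by the definition of a profile. ∎

## Appendix C: Proof of Proposition 2

We condition on the $s_i$ and write $\sigma_1\le\sigma_2\le\cdots$ for singular values. We use Theorem 1.4G of Ref. [14]: for every real deterministic matrix $H$,
$$\Pr[\sigma_j(H+J)\le jt/N]\le(\sqrt{2e}\,t)^{j^2}. \tag{C1}$$

**Lemma.** *Fix $\lambda,\delta>0$ and let $N$ be large. Let $x\ne0$ satisfy $\|\eta\|\le3g\|m\|$, and condition on $gJm=\eta$. Outside an event of probability $e^{-\lambda N}$, if $\|J\|\le3$ and $M$ is stable, then*
$$\frac{g^2}N\sum_i\operatorname{sech}^4x_i\le1+\delta,\qquad |\det M|\le e^{\delta N}\prod_i\big(\max(d_i,0)+\delta\big). \tag{C2}$$
*The same holds at $x=0$, without conditioning.*

*Proof.* The conditional law is $gJ=g\tilde J(I-\hat m\hat m^T)+\eta m^T/\|m\|^2$. At $x=0$, omit the rank-one terms throughout. It suffices to treat sequences along which the empirical law of $(d_i,\Gamma_{ii})$ converges, say to the law of $(d,\Gamma)$.

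For real $z$, the singular value distribution of $z-M$ converges to that of $z+d-g\mathbf c\Gamma$, where $\mathbf c$ is a circular element free from $(d,\Gamma)$. Fixed deviations have probability $e^{-cN^2}$. These are the standard asymptotic freeness and concentration theorems for Gaussian matrices [15], and the rank-one term affects neither.

Let $U(z)$ be the integral of $\log$ against this limit, and let $U_N(z)=N^{-1}\log|\det(z-M)|$. The Brown measure of an $R$-diagonal element is rotation invariant, with outer radius equal to the element's $L^2$ norm [16]. Apply this to $g\mathbf c\Gamma/(z+d)$ when $z+d$ is positive and bounded away from zero. It gives
$$U(z)\ge\mathbb E\log(z+d),\quad\text{with equality exactly when}\quad g^2\,\mathbb E\frac{\Gamma^2}{(z+d)^2}\le1. \tag{C3}$$

*Claim.* For each $\varepsilon>0$ there is $k$ with the following property. For any fixed distinct $z_1,\dots,z_k>0$, the event that $\|J\|\le3$ and $U_N(z_l)<U(z_l)-\varepsilon$ for all $l$ has probability at most $e^{-2\lambda N}$ for large $N$.

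To prove the claim, let $Y=z-M$. Then $(z+1)Y^{-1}=I+(S+gJ)(Y\Gamma^{-1})^{-1}$. Up to rank one, $Y\Gamma^{-1}$ is a deterministic matrix minus $g\tilde J$. By (C1), outside probability $Ne^{-3\lambda N}$,
$$\sigma_{j+1}(Y)\ge c\,(j/N)\,e^{-3\lambda N/j^2}\quad\text{for all }j\ge1 .$$
Take $j_0$ large and $\alpha$ small. The singular values with $j_0<j\le\alpha N$ then contribute at least $-\varepsilon/4$ to $U_N$. Those with $j>\alpha N$ are bounded below, so they contribute at least $U-\varepsilon/4$. It remains to show that $\sigma_1(z_l-M)\ge e^{-\varepsilon'N}$ for some $l$, where $\varepsilon'=\varepsilon/(2j_0)$.

Let $\mathbf e$ be an independent uniform unit vector. Choose unit vectors $n_l$ with $(z_l-M)n_l=t_l\mathbf e$, as functions of $\mathbf e$ and $(I-\mathbf e\mathbf e^T)\tilde J$ only. Suppose all $k$ least singular values are below $e^{-\varepsilon'N}$. With probability at least $1/2$, $\mathbf e$ has overlap at least $1/N$ with each of the corresponding left singular vectors. In that case $|t_l|\le Ne^{-\varepsilon'N}$ for all $l$.

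The vectors $\Gamma n_l$ are then approximate eigenvectors of the bounded matrix $-I+\Gamma(S+gJ)$, with distinct eigenvalues $z_l$. Their norms are bounded below, because $(z_l+1)n_l=(S+gJ)\Gamma n_l+t_l\mathbf e$. Applying Lagrange polynomials in that matrix shows that they are uniformly linearly independent. So
$$Q=(I-\hat m\hat m^T)\,\Gamma\,[n_1,\dots,n_k]$$
has $k-1$ singular values bounded below.

Given $\mathbf e$ and $(I-\mathbf e\mathbf e^T)\tilde J$, the matrix $Q$ is fixed, and $(t_l)$ is a constant vector minus the Gaussian vector $g\,\mathbf e^T\tilde JQ$. The supposed event therefore has probability at most $2(CN^{3/2}e^{-\varepsilon'N})^{k-1}$. Taking $k$ large proves the claim.

If the lemma failed, we could choose a sequence of stable realizations that violate (C2) and avoid the exceptional events above. For these, the functions $\operatorname{tr}\log(z-M)$ are analytic and locally bounded on $\operatorname{Re}z>0$. By (C3) they converge to $\mathbb E\log(z+d)$ for large real $z$.

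Vitali's theorem extends the convergence to the whole half-plane. Stieltjes inversion then forces $d\ge0$, and $U_N(z)\to\mathbb E\log(z+d)$ for every $z>0$. By the claim, $U(z)$ can exceed this limit by $2\varepsilon$ at only finitely many $z>0$. So equality holds in (C3) for all but countably many $z>0$.

Letting $z\to0$ and using $d\le1$ gives $g^2\mathbb E\Gamma^2\le1$. Stability also gives $|\det M|\le\det(\delta-M)=\exp[N\mathbb E\log(\delta+d)+o(N)]$. So (C2) holds for large $N$, a contradiction. ∎

**The first moment.** We have $\|J\|\le3$ w.h.p., and the lemma shows that the origin is not stable w.h.p. A nonzero fixed point with $\|x\|\le1/N$ would force $\sigma_1(I-S-gJ)\le CN^{-2}$, which has probability $O(1/N)$ by (C1).

By the Kac–Rice formula [17], the expected number of the remaining stable fixed points, on the event $\|J\|\le3$, is at most
$$\int\prod_i\frac{e^{-\eta_i^2/(2g^2q_x)}}{\sqrt{2\pi g^2q_x}}\;\mathbb E\Big[|\det M|\,\mathbf 1\{M\text{ stable},\ \|J\|\le3\}\,\Big|\,gJm=\eta\Big]dx .$$
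Here $q_x=\|m\|^2/N$, and the domain is $\|x\|\ge1/N$, $\|\eta\|\le3g\|m\|$.

On this domain $\|x\|\le C\|m\|$, so the Gaussian factor integrates to at most $C^N$. Also $|\det M|\le C^N$. For large $\lambda$, the exceptional event of the lemma therefore contributes $o(1)$.

Outside that event (C2) holds, which implies $q_x\ge1-2/g$. Round $q_x$ up to an integer power $q$ of $(1+\delta)^{-1}$, at the cost of a factor $(1+\delta)^{N/2}$. Then insert the factor
$$\exp\Big[\frac{\beta(1+\delta)N}g-\beta g\sum_i\operatorname{sech}^4x_i\Big]\ge1 .$$
For each of the finitely many values of $q$, the integral factorizes. Changing variables from $x$ to $\eta$ on each branch bounds it by
$$e^{N\beta/g+O(\delta)N}\prod_i\big(Z^*_{s_i}(q)+O(\delta)\big).$$
By the law of large numbers and the hypothesis, this is exponentially small for small $\delta$. ∎
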